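# Reformulating the m–MAD Portfolio Optimization Model with Θ(T log m) Inequalities for Equally Likely Scenarios and Geometric Trade-offs

Claude

*Autonomous unpublished manuscript*

The m–MAD model refines the mean absolute deviation model of portfolio selection by penalizing downside deviations recursively at $m$ levels. For $T$ equally likely scenarios, its linear program has $2mT$ inequalities. This paper asks whether the factor $m$ is necessary. For $T\ge3$, the minimum number of inequalities in an exact formulation is shown to be of order $T\log(m+1)$. This holds for every $m$ when the trade-off coefficients are $\lambda,\lambda^2,\dots,\lambda^m$ with $0<\lambda\le1$, and for all admissible coefficients when $m\le T$. Some restriction is needed: for algebraically independent coefficients and fixed $T$, the minimum grows at least like $\sqrt m$. Moreover, if $T\ge\max\{4m+1,10\}$, then $2mT$ is exactly the minimum among formulations that treat the scenarios symmetrically.

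Keywords: Portfolio Optimization, Downside Risk, Linear Programming, Extended Formulations

## 1. INTRODUCTION

Much of the appeal of the MAD model of Konno and Yamazaki [10] comes from the fact that it turns a table of historical returns into a linear programming (LP) problem. The same is true of several later mean–risk models (see [12] for a survey). One of them is the m–MAD model of Michalowski and Ogryczak [13]. It measures the mean shortfall below the mean return, lowers the target by this amount, and repeats the operation until $m$ shortfalls have been found. Their weighted sum is a downside risk measure, and for admissible weights the model is consistent with second degree stochastic dominance.

Every level of this recursion visits every scenario, so the LP problem given in [13] has $2mT$ inequalities. Each target is a decision variable that depends on all earlier levels, which makes the factor $m$ look unavoidable. We are not aware of any formulation of a smaller order, or of a lower bound.

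The purpose of this paper is to determine the true cost of the recursion for equally likely scenarios. With the geometric trade-offs recommended in [13], the minimum number of inequalities is of order $T\log(m+1)$ for all $m$. Thus, for a given data set, squaring the number of levels changes the optimal size only by a bounded factor. The same order holds for arbitrary admissible trade-offs if $m\le T$. On the other hand, when $T\ge\max\{4m+1,10\}$, no formulation symmetric in the scenarios saves even one inequality over that of [13].

The closest earlier result is due to Goemans [7]. He used sorting networks to describe the permutahedron in dimension $T$ with $O(T\log T)$ inequalities, and counted faces to show that this is optimal. Pashkovich [15] proved that symmetric descriptions of it have quadratic size. Sorting has been extended to other permutation-invariant sets [8, 9], but it does not suffice here, since the m–MAD recursion on sorted returns still has order $mT$ inequalities.

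Descriptions of logarithmic size are known for regular polygons [3] and for equally spaced points on a parabola [4]. They rely on reflections, which the polygons arising below generally lack. We use instead an idea of Shitov [16], developed by Kwan, Sauermann and Zhao [11]: distant parts of a slack matrix can share nonnegative factors, because the resulting errors are absorbed by large entries. Those papers obtain bounds that are powers of the number of vertices. We apply the idea at all scales at once.

Section 2 recalls the model and two standard tools. Sections 3 and 4 construct formulations for geometric and for arbitrary trade-offs. Section 5 proves the lower bounds and the main theorem. Limitations are discussed in Section 6.

## 2. THE m–MAD MODEL

Throughout, there are $T\ge3$ equally likely scenarios. Let $y_t$ be the portfolio return in scenario $t$, which is a linear function of the portfolio weights. Write $a^+=\max\{a,0\}$ and

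$$\phi(\eta)=\frac1T\sum_{t=1}^T\min\{y_t,\eta\}.$$

The function $\phi$ is nondecreasing and $\phi(\eta)\le\eta$. The targets and semideviations of the model are

$$\mu_0=\frac1T\sum_t y_t,\qquad \mu_i=\phi(\mu_{i-1}),\qquad \bar\delta_i=\mu_{i-1}-\mu_i\qquad(i=1,\dots,m).$$

The trade-offs are called *admissible* if $1\ge\lambda_1\ge\dots\ge\lambda_m>0$, and this is always assumed. They are *geometric* if $\lambda_i=\lambda^i$ for some $0<\lambda\le1$. The model maximizes

$$f(\mathbf y)=\mu_0-\sum_{i=1}^m\lambda_i\bar\delta_i=\sum_{i=0}^m\alpha_i\mu_i,$$

where $\alpha_0=1-\lambda_1$, $\alpha_i=\lambda_i-\lambda_{i+1}$ for $0<i<m$, and $\alpha_m=\lambda_m$. All $\alpha_i$ are nonnegative and $\alpha_m>0$.

A *formulation* of a polyhedron is a system of linear equations and inequalities, with real coefficients and auxiliary variables, whose solution set projects onto the polyhedron. Its *size* is the number of inequalities. A formulation of the m–MAD model means a formulation of

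$$\mathcal H=\{(\mathbf y,\zeta):\ \zeta\le f(\mathbf y)\}.$$

It can be combined with any return data and any linear portfolio constraints. We denote the minimum size by $\operatorname{xc}(\mathcal H)$. The formulation of [13], of size $2mT$, is

$$\zeta=z_0+\sum_{i=1}^m\lambda_iz_i,\quad Tz_0=\sum_ty_t,\quad Tz_i=-\sum_td_{ti},\quad d_{ti}\ge\sum_{k<i}z_k-y_t,\quad d_{ti}\ge0.\tag{1}$$

All constants implied by $O(\cdot)$ below are absolute.

PROPOSITION 1 (Yannakakis) [17]: Let the cone $\{\mathbf w:\mathbf{Aw}\ge\mathbf 0\}$ be generated by the columns of $\mathbf G$. If all rows, or all columns, of the *slack matrix* $\mathbf{AG}$ are nonnegative combinations of $r$ nonnegative vectors, then the cone has a formulation of size $r$.

Indeed, in either case $\mathbf{AG}=\mathbf{UV}$ with nonnegative factors of inner dimension $r$, and the formulation is $\mathbf{Aw}=\mathbf{Uv}$, $\mathbf v\ge\mathbf 0$.

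PROPOSITION 2 (Goemans) [7]: There is a linear system of size $O(n\log(n+1))$ in $\mathbf y,\tilde{\mathbf y}\in\mathbb R^n$ and auxiliary variables with the following properties. For every $\mathbf y$, its sorted rearrangement is a feasible $\tilde{\mathbf y}$. Every feasible $\tilde{\mathbf y}$ is sorted, has the same mean as $\mathbf y$, and satisfies $\sum_t(\eta-\tilde y_t)^+\ge\sum_t(\eta-y_t)^+$ for all $\eta$.

To obtain this form of the result, take the sorting network of [1] and require its output to be sorted. Replace each comparator with inputs $a,b$ and outputs $a',b'$ by $a'+b'=a+b$, $a'\le a$, $a'\le b$. Such a step cannot decrease the sum of the values of a convex function.

## 3. THE MODEL WITH GEOMETRIC TRADE-OFFS

Let $\lambda_i=\lambda^i$, and suppose for now that $y_1\ge\dots\ge y_T$. Put

$$q_k=\frac kT,\qquad e_k=\frac1{T-k}\sum_{t>k}y_t,\qquad \phi_k(\eta)=e_k+q_k(\eta-e_k)\qquad(k=0,\dots,T-1).$$

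For $k\ge1$, the function $\phi$ coincides with $\phi_k$ on $[y_{k+1},y_k]$. Also,

$$\phi_{k+1}(\eta)-\phi_k(\eta)=(\eta-y_{k+1})/T.\tag{2}$$

While the targets stay in $[y_{k+1},y_k]$, they have the form $e_k+q_k^nK_k$, where $n$ is the level. This suggests using one variable $K_k$ for each interval, and no variables for the levels. Define

$$\gamma_k=\frac{\lambda(1-q_k)}{1-\lambda q_k},\qquad\text{so that}\qquad 1\ge\gamma_1\ge\dots\ge\gamma_{T-1}>0,$$

and consider the following problem in the variables $K_k$ and $v_k$:

$$\max\ \ e_0-\gamma_1K_1+\gamma_{T-1}(\lambda q_{T-1})^mK_{T-1}+\sum_{k=1}^{T-2}v_k\tag{3}$$

subject to $K_1=e_0-e_1$ and, for $k=1,\dots,T-2$ and $n=0,\dots,m$,

$$e_{k+1}+q_{k+1}^nK_{k+1}\le e_k+q_k^nK_k,\tag{4}$$

$$v_k\le(\gamma_k-\gamma_{k+1})(\lambda q_k)^nK_k-\gamma_{k+1}\lambda^n(e_k-e_{k+1}).\tag{5}$$

For example, take $\mathbf y=(3,1,0)$, $m=2$ and $\lambda=1/2$. The optimal solution is $K_1=5/6$, $K_2=7/6$, $v_1=-1/24$, with value $107/108$. The recursion gives the targets $4/3$, $7/9$, $14/27$ and the same value.

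PROPOSITION 3: For sorted returns and geometric trade-offs, the optimal value of (3)–(5) is $f(\mathbf y)$.

PROOF: The targets are nonincreasing and lie in $[y_T,y_1]$. Put $N_0=0$ and $N_{T-1}=m$. For $1\le k\le T-2$, let $N_k$ be the least $n\le m$ with $\mu_n\le y_{k+1}$, or $m$ if there is none. For $N_{k-1}\le n<N_k$ we have $\mu_{n+1}=\phi_k(\mu_n)$. Hence there is a number $K_k^*$ such that the sequence

$$\xi_k(n)=e_k+q_k^nK_k^*\qquad(n=0,\dots,m)$$

equals $\mu_n$ for $N_{k-1}\le n\le N_k$. Note that $K_1^*=e_0-e_1$ and $\xi_k(n+1)=\phi_k(\xi_k(n))$. We claim that, for $k\le T-2$,

$$\xi_k(n)\ge y_{k+1}\quad(n<N_k),\qquad \xi_k(n)\le y_{k+1}\quad(N_k\le n<m).\tag{6}$$

The map $\phi_k$ is strictly increasing and $\phi_k(y_{k+1})=\phi(y_{k+1})\le y_{k+1}$. So once $\xi_k$ is weakly or strictly below $y_{k+1}$, it remains so. This gives the second part of (6). If $N_k\ge1$, then

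$$\phi_k(\xi_k(N_k-1))=\mu_{N_k}=\phi(\mu_{N_k-1})\ge\phi(y_{k+1})=\phi_k(y_{k+1}).$$

Thus $\xi_k(N_k-1)\ge y_{k+1}$, and the first part follows.

By (2), the difference $D=\xi_k-\xi_{k+1}$ satisfies

$$D(n+1)=q_{k+1}D(n)-(\xi_k(n)-y_{k+1})/T.$$

By (6), $q_{k+1}^{-n}D(n)$ is smallest at $n=N_k$, where it vanishes. Therefore the numbers $K_k^*$ satisfy (4), with equality at $n=N_k$.

For $K_k=K_k^*$, the right-hand side of (5) is

$$\omega_k(n)=\lambda^n\big[\gamma_k(\xi_k(n)-e_k)-\gamma_{k+1}(\xi_k(n)-e_{k+1})\big].$$

The definition of $\gamma_k$ gives the identity

$$\gamma_k\big[(\eta-e_k)-\lambda(\phi_k(\eta)-e_k)\big]=\lambda(\eta-\phi_k(\eta)).\tag{7}$$

Using (7) for $k$ and $k+1$, together with (2), we get

$$\omega_k(n+1)-\omega_k(n)=-\lambda^{n+1}(1-\gamma_{k+1})(\xi_k(n)-y_{k+1})/T.$$

So $\omega_k$ is also smallest at $N_k$, and $v_k^*=\omega_k(N_k)$ satisfies (5). Again by (7),

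$$\sum_{n=N_{k-1}}^{N_k-1}\lambda^{n+1}\bar\delta_{n+1}=\gamma_k\big[\lambda^{N_{k-1}}(\mu_{N_{k-1}}-e_k)-\lambda^{N_k}(\mu_{N_k}-e_k)\big].$$

Summation over $k$ shows that the value of (3) at this solution is $f(\mathbf y)$.

Finally, take any feasible solution. Inequalities (4) with $n=N_k$ give $K_k\le K_k^*$ by induction. Then (5) with $n=N_k$ gives $v_k\le v_k^*$. Since $K_1$ is fixed, the value of (3) is at most $f(\mathbf y)$. ■

Problem (3)–(5) still has order $mT$ inequalities. However, for each $k$, the group (4) says that a sum of three geometric sequences is nonnegative, and so does the group (5). Such a condition can be compressed.

PROPOSITION 4: For any distinct positive numbers $\rho_1,\rho_2,\rho_3$, the cone

$$\{\mathbf w\in\mathbb R^3:\ w_1\rho_1^n+w_2\rho_2^n+w_3\rho_3^n\ge0\ \text{ for } n=0,\dots,m\}$$

has a formulation of size $O(\log(m+1))$.

PROOF: Assume $m\ge2$. After rescaling the inequalities, the three numbers are $\theta^{-1}<\kappa<\theta$. Call a linear combination of their $n$-th powers an *exponential sum*. Let $g$ be the exponential sum with $g(0)=g(1)=0$ and $g(2)=1$. Write $h_N$ for the sum of all monomials of degree $N$ in its arguments, with $h_N=0$ for $N<0$. Then, for $n\ge0$,

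$$g(n)=h_{n-2}(\theta,\kappa,\theta^{-1}),\qquad g(1-n)=\kappa^{-1}h_{n-2}(\theta,\kappa^{-1},\theta^{-1}).\tag{8}$$

An extreme ray of the cone vanishes at two points of $\{0,\dots,m\}$. A nonzero exponential sum has at most two real zeros, counted with multiplicity, so it changes sign at both. These points are therefore consecutive, or they are $0$ and $m$. By Proposition 1, it suffices to find $O(\log m)$ nonnegative functions on $\{0,\dots,m\}$ whose cone contains $g(n-i)$ for all $0\le i<m$.

*Growth.* For an integer $b\ge1$, let $\ell_b=\inf\{g(d):d\in\mathbb Z,\ |d|>b\}$. If $|d|\le2b$, then (8) gives $g(d)\le\binom{2b+1}2\theta^{2b}$. If $|d|>16b$, keep in (8) only the monomials of total degree at most $4b$ in the last two arguments. This gives $g(d)\ge\binom{4b+2}2\theta^{8b-2}$. Hence

$$\ell_{16b}\ge3g(d)\qquad\text{for }|d|\le2b.\tag{9}$$

*Functions on one block.* A *block* is a set $\{ab,\dots,ab+b-1\}$ with $a\in\mathbb Z$. We claim that there are 13 nonnegative functions of the position within a block whose cone contains the constant 1 and the following functions:

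- (a) $g(n-i)-\ell_b$, whenever all points of the block are at distance more than $b$ from $i$;
- (b) $\ell-v(n)$, whenever $v$ is an exponential sum with $3|v|\le\ell$ on the block.

For (a), let $\mathbf J$ be the upper bidiagonal matrix with diagonal $(\theta^{-1},\kappa,\theta)$ and ones above it. Comparing the top right entries in $\mathbf J^{d+j}=\mathbf J^d\mathbf J^j$ gives, for $d,j\ge0$,

$$g(d+j)-\ell_b=\theta^{-d}g(j)+h_{d-1}(\theta^{-1},\kappa)\,h_{j-1}(\kappa,\theta)+g(d)(\theta^j-1)+(g(d)-\ell_b).$$

For a block to the right of $i$, let $d>b$ be the distance from $i$ to its left end. Then $g(d)\ge\ell_b$, so the four functions $g(j)$, $h_{j-1}(\kappa,\theta)$, $\theta^j-1$ and $1$ suffice. By (8), blocks to the left of $i$ need three more, obtained by replacing $\kappa$ with $\kappa^{-1}$ and counting $j$ from the right end.

For (b), equip the exponential sums on a block with the maximum norm. By Auerbach's lemma, this space has a basis of at most three unit vectors $v_s$ such that each $v=\sum_sa_sv_s$ has $|a_s|\le\|v\|$. Then

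$$\ell-v=\Big(\ell-\sum_s|a_s|\Big)+\sum_s|a_s|\,(1-\operatorname{sgn}(a_s)v_s).$$

So the six functions $1\pm v_s$ complete the list.

*Summation over scales.* Fix $i$ and let $b$ be a power of 16. Let $W_b$ be the union of the block containing $i$ and its two neighbors. Then $|n-i|<2b$ on $W_b$, and $|n-i|>b$ outside it. Define a function $G_b$ on $\mathbb Z$ with period $34b$ as follows. It equals $g(n-i)$ on $W_b$, and it equals $\ell_b$ outside the translates of $W_b$ by multiples of the period.

The set $W_{16b}$ contains $W_b$ and meets none of its other translates. The difference $G_{16b}-G_b$ has period $544b$. Up to a shift by this period, a block of length $b$ falls into one of three cases:

- In $W_b$, the difference is zero.
- In $W_{16b}\setminus W_b$, it is of type (a).
- Outside the translates of $W_{16b}$, it is either the constant $\ell_{16b}-\ell_b\ge0$ or, by (9), of type (b).

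Thus $G_{16b}-G_b$ lies in the cone of $13\cdot544$ nonnegative periodic functions that do not depend on $i$. The function $G_1$ lies in the cone of the 34 indicators of residue classes. For $b>m$, we have $G_b(n)=g(n-i)$ on $\{0,\dots,m\}$. Adding $G_1$ and the $O(\log m)$ differences completes the proof. ■

THEOREM 5: For geometric trade-offs, $\operatorname{xc}(\mathcal H)=O(T\log T+T\log(m+1))$.

PROOF: Link $\mathbf y$ to a nonincreasing vector $\tilde{\mathbf y}$ by Proposition 2. By induction on $i$, every feasible $\tilde{\mathbf y}$ has $\mu_i(\tilde{\mathbf y})\le\mu_i(\mathbf y)$. Hence $f(\tilde{\mathbf y})\le f(\mathbf y)$, with equality for the sorted rearrangement. Impose the constraints of (3)–(5) for $\tilde{\mathbf y}$ and bound $\zeta$ by (3). By Proposition 3, this is a formulation of $\mathcal H$.

Now apply Proposition 4 to each group (4), with the numbers $1,q_k,q_{k+1}$. If $\lambda<1$, apply it also to each group (5), with the numbers $1,\lambda,\lambda q_k$. If $\lambda=1$, each group (5) is a single inequality. ■

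## 4. THE MODEL WITH ARBITRARY TRADE-OFFS

For arbitrary trade-offs we keep all the targets as variables, and use only the fact that they are ordered. The construction repeats the summation over scales in two dimensions. As in merging networks [2], comparisons are grouped by the sum of the ranks of their arguments.

PROPOSITION 6: For $n\le m$, the cone of all $(\mathbf y,\boldsymbol\eta,\mathbf d)$ with

$$y_1\le\dots\le y_n,\qquad\eta_1\le\dots\le\eta_m,\qquad d_i\ge\sum_{t=1}^n(\eta_i-y_t)^+\quad(i=1,\dots,m)$$

has a formulation of size $O(m\log(m+1))$.

PROOF: The cone is described by the order constraints and the inequalities

$$d_i-k\eta_i+\sum_{t\le k}y_t\ge0\qquad(1\le i\le m,\ 0\le k\le n).\tag{10}$$

Write $[\,\cdot\,]$ for the indicator of a condition. We have $(\eta_i-y_t)^+=\int[y_t\le\xi<\eta_i]\,d\xi$. Integration over $\xi$ therefore shows that the cone is generated by $\pm(\mathbf 1,\mathbf 1,\mathbf 0)$, the unit vectors in $\mathbf d$, and the points

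$$y_t=[t>j],\qquad\eta_i=[i>a],\qquad d_i=j\,[i>a]\qquad(0\le a\le m,\ 0\le j\le n).$$

The slack of (10) at the point $(a,j)$ is $\psi(i-a,k-j)$, where

$$\psi(u,v)=\begin{cases}v^+,&u\le0,\\(-v)^+,&u>0.\end{cases}$$

Only $O(m)$ other rows and columns occur in the slack matrix. By Proposition 1, it suffices to find $O(m\log(m+1))$ nonnegative functions of $(a,j)$ whose cone contains all these slacks.

Fix $(i,k)$ and let $b$ be a power of 2. For $(a,j)\in\mathbb Z^2$, put

$$U=\lfloor i/b\rfloor-\lfloor a/b\rfloor,\qquad V=\lfloor k/b\rfloor-\lfloor j/b\rfloor,$$

and write $V=5s+V'$ with $|V'|\le2$. Define

$$M_b(a,j)=\begin{cases}0,&|U+V|\ge2,\\ b,&|U+V|\le1,\ |V'|=2,\\ \psi(i-a+5sb,\ k-j-5sb),&|U+V|\le1,\ |V'|\le1.\end{cases}$$

This function is invariant under the shift $(5b,-5b)$. For $b>m$, it equals the slack at every generator $(a,j)$.

Consider $D=M_{2b}-M_b$ on a $b\times b$ square where $U$ and $V$ are constant. Call a function on the square *simple* if it is a sum of two nonnegative functions, one depending only on $j$ and the other affine in $j$ for each fixed $a$. We show that $D$ is simple.

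Let $U_2,V_2$ be the values of $U,V$ at scale $2b$, so that $|U-2U_2|\le1$ and $|V-2V_2|\le1$. After shifting by a multiple of $(10b,-10b)$, we may assume $|V_2|\le2$.

*Case 1: $|U_2+V_2|\ge2$.* Then $|U+V|\ge2$ and $D=0$.

*Case 2: $|U_2+V_2|\le1$ and $|V_2|=2$.* Then $M_{2b}=2b$, while $M_b$ is $0$, $b$, or $\psi(u,v)$ with $|v|<2b$. In the last situation,

$$D=\tfrac12(2b-|v|)+\tfrac12(2b\pm v),$$

where the sign depends only on $a$. So $D$ is simple.

*Case 3: $|U_2+V_2|\le1$ and $|V_2|\le1$.* Then $M_{2b}=\psi(i-a,k-j)$ and $|V|\le3$. There are three possibilities.

- If $|U+V|\ge2$, then $D=\psi(i-a,k-j)$. Either $U\ne0$ and $D$ depends only on $j$, or $V\ne0$ and $D$ is affine in $j$ for fixed $a$.
- If $|U+V|\le1$ and $|V|\le1$, then $D=0$.
- If $|U+V|\le1$ and $|V|\in\{2,3\}$, then $U$ and $V$ have opposite signs and $D=|k-j|-b\ge0$.

Let $a',j'\in\{0,\dots,b-1\}$ be coordinates within the square. Every simple function is a nonnegative combination of the $3b$ functions

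$$[j'=h],\qquad[a'=h]\,j',\qquad[a'=h]\,(b-1-j')\qquad(0\le h<b).$$

Extend each of them periodically under the shift $(10b,-10b)$, and by zero to all other squares. Modulo this shift, at most $10(2m/b+1)$ squares meet $\{0,\dots,m\}^2$. Hence each scale $b\le m$ needs at most $90m$ functions, which do not depend on $(i,k)$. Those for $b=1$ also generate $M_1$. The slack is $M_1+\sum_{b\le m}(M_{2b}-M_b)$, and the result follows. ■

THEOREM 7: For $m\le T$ and all admissible trade-offs, $\operatorname{xc}(\mathcal H)=O(T\log(m+1))$.

PROOF: Divide the scenarios into $\lceil T/m\rceil$ groups of at most $m$. Introduce variables $z_0\ge\dots\ge z_{m-1}$ and $z_m$. For each group $G$, use Proposition 2 to obtain a sorted vector $\tilde{\mathbf y}^G$, and Proposition 6 to impose

$$d_i^G\ge\sum_t(z_{i-1}-\tilde y^G_t)^+\qquad(i=1,\dots,m).$$

Add the constraints

$$z_0=\frac1T\sum_ty_t,\qquad z_i=z_{i-1}-\frac1T\sum_Gd_i^G,\qquad\zeta\le\sum_{i=0}^m\alpha_iz_i.$$

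Every solution has $z_i\le\phi(z_{i-1})$, and therefore $z_i\le\mu_i$. The choice $z_i=\mu_i$ is feasible. So this is a formulation of $\mathcal H$, and each group contributes $O(m\log(m+1))$ inequalities. ■

## 5. THE m–MAD MODEL AND EXTENSION COMPLEXITY

The lower bounds require a description of the linear pieces of $f$. The targets divide the real line into the *bands*

$$B_0=[\mu_0,\infty),\qquad B_i=[\mu_i,\mu_{i-1}]\quad(0<i<m),\qquad B_m=(-\infty,\mu_{m-1}].$$

An *assignment* is a map $\sigma:\{1,\dots,T\}\to\{0,\dots,m\}$ that takes both values $0$ and $m$. It is *compatible* with $\mathbf y$ if $y_t\in B_{\sigma_t}$ for all $t$. Let $p_i>0$ be the fraction of scenarios with $\sigma_t\le i$, and define

$$c_m=\alpha_m,\qquad c_i=\alpha_i+p_ic_{i+1}\quad(i<m),\qquad\pi_t=\frac1T\sum_{i\le\sigma_t}c_i.$$

All $c_i$ are positive. For every $\mathbf y$,

$$\boldsymbol\pi^\top\mathbf y-f(\mathbf y)=\frac1T\sum_{i=1}^mc_i\Big(\sum_{t:\sigma_t\ge i}(y_t-\mu_{i-1})^++\sum_{t:\sigma_t<i}(\mu_{i-1}-y_t)^+\Big).\tag{11}$$

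To verify this, note that the expression in parentheses equals $\sum_{\sigma_t\ge i}y_t+Tp_{i-1}\mu_{i-1}-T\mu_i$, and collect the coefficients of each $\mu_i$. Thus $f(\mathbf y)\le\boldsymbol\pi^\top\mathbf y$, with equality exactly when $\sigma$ is compatible with $\mathbf y$.

Although the bands depend on the returns, the scenarios can be placed in them freely.

PROPOSITION 8: Let $\sigma$ be an assignment and let $\tau_t\in[0,1]$. Suppose that $\tau_t>0$ for some $t$ with $\sigma_t=0$, and $\tau_t<1$ for some $t$ with $\sigma_t=m$. For any prescribed $\mu_0$ and $\bar\delta_1>0$, there are a vector $\mathbf y$ and numbers $A,A'>0$ such that

$$y_t=\begin{cases}\mu_0+A\tau_t,&\sigma_t=0,\\ \mu_i+\tau_t\bar\delta_i,&0<\sigma_t=i<m,\\ \mu_{m-1}-A'(1-\tau_t),&\sigma_t=m,\end{cases}\qquad\quad\frac{\bar\delta_{i+1}}{\bar\delta_i}=p_{i-1}+\frac1T\sum_{t:\sigma_t=i}\tau_t\quad(0<i<m).$$

PROOF: Define the numbers $\bar\delta_i$, $\mu_i=\mu_{i-1}-\bar\delta_i$ and $y_t$ by these formulas. We must check that they obey the recursion of the model. Let $F(\eta)=\frac1T\sum_t(\eta-y_t)^+$, and choose $A'$ so that $F(\mu_{m-1})=\bar\delta_m$. For $0<i<m$,

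$$F(\mu_{i-1})-F(\mu_i)=\bar\delta_i\Big(1-p_i+\frac1T\sum_{t:\sigma_t=i}(1-\tau_t)\Big)=\bar\delta_i-\bar\delta_{i+1}.$$

Hence $F(\mu_{i-1})=\bar\delta_i$ for all $i$. Finally, choose $A$ so that $\frac1T\sum_t(y_t-\mu_0)^+=\bar\delta_1$. This makes $\mu_0$ the mean. ■

We can now state the main result. Its lower bound uses the face counting argument of [7].

THEOREM 9: There is an absolute constant $C$ such that, for $T\ge3$ equally likely scenarios,

$$(T-2)\log_2(m+1)\le\operatorname{xc}(\mathcal H)\le C\,T\log_2(m+1)$$

whenever the trade-offs are geometric or $m\le T$. The lower bound holds for all $m$ and all admissible trade-offs.

PROOF: The upper bound is Theorem 7 for $m\le T$ and Theorem 5 for $m>T$.

For any assignment, Proposition 8 with all $\tau_t=1/2$ gives a vector $\mathbf y$ whose entries lie in the interiors of the prescribed bands. Near this vector, no other assignment is compatible. By (11), different assignments therefore define different facets of $\mathcal H$. There are at least $(m+1)^{T-2}$ of them. Their preimages in a formulation of size $r$ are different faces, and such a formulation has at most $2^r$ nonempty faces. ■

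The hypothesis on the trade-offs cannot be dropped for large $m$. We show this by the transcendence argument of Fiorini, Rothvoß and Tiwary [6].

PROPOSITION 10: If $\lambda_1,\dots,\lambda_m$ are algebraically independent over $\mathbb Q$, then $r=\operatorname{xc}(\mathcal H)$ satisfies $r(r+T+2)\ge m$.

PROOF: Since $\mathcal H$ has full dimension, the equations of a formulation can be eliminated. At most $r$ auxiliary variables then need to be kept, which leaves at most $r(r+T+2)$ coefficients. By Fourier–Motzkin elimination, the field they generate contains the entries of every $\boldsymbol\pi$.

Take $\sigma_1=0$, $\sigma_2=j$ and $\sigma_t=m$ for $t>2$. Then

$$T\pi_1=\sum_{i=0}^m\alpha_iT^{-i}2^{(i-j)^+}.$$

The differences of these numbers for consecutive $j$ form a nonsingular triangular system in $\alpha_1,\dots,\alpha_m$ with rational coefficients. So the field contains all $\lambda_i$, and it needs at least $m$ generators. ■

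Formulation (1) treats all scenarios alike, whereas sorting networks do not. To make this precise, let $\mathcal W$ be the affine space of all triples $(\mathbf y,\zeta,\mathbf s)$ arising from solutions of the equations of a formulation. Here $\mathbf s$ is the vector of slacks of its inequalities, with no sign restriction. We call the formulation *symmetric* if the permutations of the scenarios act on the set of inequalities in such a way that permuting $\mathbf y$ and $\mathbf s$ together preserves $\mathcal W$.

As in [15, 17], we need a fact about permutation groups. For $T\ge10$, a proper subgroup of the alternating group on $T$ points with index less than $\binom T2$ is the stabilizer of a point [5, Theorem 5.2A].

THEOREM 11: For $T\ge\max\{4m+1,10\}$ and all admissible trade-offs, the minimum size of a symmetric formulation is exactly $2mT$.

PROOF: Formulation (1) attains this size. Suppose that a symmetric formulation has size less than $2mT\le\binom T2$. Under the even permutations, every orbit of inequalities is then a single point or a copy of the set of scenarios. So

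$$\mathbf s=(\mathbf s_1,\dots,\mathbf s_T,\mathbf s_*),\qquad\mathbf s_t\in\mathbb R^R,\qquad R<2m,$$

where even permutations permute the blocks $\mathbf s_t$ and fix $\mathbf s_*$.

Let $L$ be the space of all $\boldsymbol\nu\in\mathbb R^R$ for which there is a number $\beta(\boldsymbol\nu)$ with

$$\boldsymbol\nu^\top(\mathbf s_t-\mathbf s_{t'})=\beta(\boldsymbol\nu)(y_t-y_{t'})\quad\text{on }\mathcal W,\text{ for all }t,t'.\tag{12}$$

The function $\beta$ is linear on $L$. We will show that both $L$ and $L^\perp$ have dimension at least $m$, which contradicts $R<2m$.

*Multipliers.* Let $\sigma$ take every value at least twice. The inequality $\zeta\le\boldsymbol\pi^\top\mathbf y$ is valid for $\mathcal H$ and tight at the origin. By Farkas' lemma, there is $\mathbf u\ge\mathbf 0$ with $\mathbf u^\top\mathbf s=\boldsymbol\pi^\top\mathbf y-\zeta$ on $\mathcal W$. After averaging over the even permutations that preserve $\sigma$, the block of $\mathbf u$ for scenario $t$ depends only on $\sigma_t$. Denote it by $\mathbf u^{(\sigma_t)}$.

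A suitable 3-cycle changes $\sigma$ only by exchanging a value $i$ with a value $i-1$. Subtracting the permuted identity from the original one gives (12) for that pair of scenarios, with

$$\boldsymbol\nu_i=\mathbf u^{(i)}-\mathbf u^{(i-1)},\qquad\beta(\boldsymbol\nu_i)=c_i/T.$$

The even permutations are transitive on ordered pairs, so $\boldsymbol\nu_i\in L$. Moreover, if $\sigma$ is compatible with $\mathbf y$ and $(\mathbf y,f(\mathbf y),\mathbf s)\in\mathcal W$ with $\mathbf s\ge\mathbf 0$, then

$$\mathbf s_t^\top\mathbf u^{(\sigma_t)}=0\qquad\text{for all }t.\tag{13}$$

*Test points.* For $i=1,\dots,m$, put three scenarios $a_i,a_i',a_i''$ at the target $\mu_{i-1}$. Put one scenario $o_i$ in the interior of each band $B_i$, and any remaining scenarios in the interior of $B_0$. Proposition 8 provides such vectors $\mathbf y$. By varying $\mu_0$, $\bar\delta_1$ and the numbers $\tau_{o_i}$, it also shows that their targets $(\mu_0,\dots,\mu_{m-1})$ cover an open subset of $\mathbb R^m$.

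We use the compatible assignments that send $a_i$ to $i$ and $a_i'$ to $i-1$. Each $a_i''$ may be sent to either value. All these assignments take every value at least twice.

*The dimension of $L$.* Fix one such assignment. Take a test point and a corresponding $\mathbf s\ge\mathbf 0$. By (12), the linear function

$$\Gamma(\boldsymbol\nu)=\beta(\boldsymbol\nu)y_t-\boldsymbol\nu^\top\mathbf s_t\qquad(\boldsymbol\nu\in L)$$

does not depend on $t$. By (13), the choice $t=a_i$ gives $\Gamma(\boldsymbol\nu_i)\ge c_i\mu_{i-1}/T$, and the choice $t=a_i'$ gives the reverse inequality. Hence a relation $\sum_ix_i\boldsymbol\nu_i=\mathbf 0$ implies $\sum_ix_ic_i\mu_{i-1}=0$ on an open set of targets. This forces all $x_i=0$, so $\dim L\ge m$.

*The dimension of $L^\perp$.* Now fix one test point and $\mathbf s$, and let the assignment vary. For $i=0,\dots,m$, put

$$\mathbf g_i=\frac{\mathbf s_t-\mathbf s_{t'}}{y_t-y_{t'}},$$

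where $t=o_i$, and $t'=a_i$ if $i\ge1$, $t'=a_1'$ if $i=0$. By (12), $\boldsymbol\nu^\top\mathbf g_i=\beta(\boldsymbol\nu)$ on $L$, so $\mathbf g_{i-1}-\mathbf g_i\in L^\perp$. By (13), $\mathbf g_i^\top\mathbf u^{(i)}=0$ for each of our assignments. Since $\mathbf u^{(0)}-\mathbf u^{(i)}\in L$, we obtain

$$(\mathbf g_{i-1}-\mathbf g_i)^\top\mathbf u^{(0)}=(\mathbf g_{i-1}-\mathbf g_i)^\top\mathbf u^{(i)}=\mathbf g_{i-1}^\top\boldsymbol\nu_i=c_i/T.\tag{14}$$

For $0<i<m$, reassigning $a_{i+1}''$ changes $c_i$ by $\pm c_{i+1}/T\ne0$ and leaves $c_{i+1},\dots,c_m$ unchanged. Also, $c_m\ne0$. The vectors $(c_1,\dots,c_m)$ of our assignments therefore span $\mathbb R^m$. By (14), the $m$ vectors $\mathbf g_{i-1}-\mathbf g_i$ are linearly independent, and $\dim L^\perp\ge m$. ■

## 6. DISCUSSION

For equally likely scenarios and $T\ge\max\{4m+1,10\}$, Theorems 9 and 11 identify the source of the factor $m$ in the m–MAD model. It is the exact price of treating the scenarios alike, and it falls to order $\log(m+1)$ once this symmetry is given up. With geometric trade-offs, the logarithmic rate persists however large $m$ becomes. In that case Proposition 3 also shows that, after sorting, the recursion is a chain of conditions in three variables each.

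The result has a reading outside portfolio analysis. The target $\mu_m$ is the least expected cost in the stopping problem of Moser [14], in which one of $m+1$ independent draws from $y_1,\dots,y_T$ must be accepted. Theorem 9 with $\lambda=1$ says that this value, as a function of the costs, has an optimal LP description of order $T\log(m+1)$ for every horizon.

These statements concern the number of inequalities. The constants in Propositions 2, 4 and 6 are large, and the coefficients in (4) have a number of digits that grows linearly with $m$. No computational advantage is claimed for the three or four levels suggested in [13].

Two questions remain. Both constructions use sorting, so they do not cover arbitrary unequal scenario probabilities. Also, when $m>T$ and the trade-offs are not geometric, Proposition 10 rules out a general logarithmic bound, but the exact order of the minimum size is not determined here.
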